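# The Price of Safe Exploration: Matching Bounds on Expert Queries and Unsafe Actions in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Safe exploration, human oversight, linear contextual bandits, query complexity

## Summary

A bandit learner can avoid a risky decision by handing it to a human expert. We determine how many such handovers are needed to keep the learner's lifetime number of unsafe actions within a given budget. The answer grows exponentially with the rationality of the expert, until it saturates at a value exponential in the dimension. An expert who never takes bad actions does not reveal how bad they are, and the learner needs that information to become autonomous.

## Contribution(s)

1. We prove matching upper and lower bounds on the trade-off between expert queries and unsafe actions in linear contextual bandits with a Boltzmann-rational expert.
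   Context: Su et al. (2025) introduced this model and gave an upper bound that leaves the dependence on rationality implicit. Our bounds match up to logarithms, the number of actions, and a constant rescaling of one parameter.
2. We show that, for a fixed query budget, the unavoidable number of unsafe actions grows quadratically in the expert's rationality until it reaches the level attainable with no expert.
   Context: The closest earlier lower bounds treat a single source of feedback.
3. We prove that no expert behavior avoids the obstacle: unless exponentially many queries are made, either the learner or the expert must act unsafely.
   Context: This result makes no assumption on how the expert chooses.

## Abstract

We study $d$-dimensional linear contextual bandits in which the learner either acts and observes a reward, or defers to an expert with Boltzmann rationality $\alpha\in[1,\infty]$. An action is unsafe if it is more than $\Delta$ suboptimal. We show that keeping the number of unsafe autonomous actions below $M\ll d^2/\Delta^2$ takes about

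$$
\frac{d^2}{\alpha^2\Delta^2}+d^2\Big(1+\frac{r}{\Delta+d/\alpha}\Big)^{d/2}
\quad\text{queries, where } r\asymp\min\Big\{1,\frac d{\sqrt M}\Big\}.
$$

The lower bound holds for every algorithm, with two actions. For any fixed number of actions, a simple algorithm attains it up to logarithmic factors in the two budgets and the constant in $r$. In particular, $e^d$ queries to a perfect expert leave $\Omega(d^2/\Delta^2)$ unsafe actions, essentially as many as with no expert. A moderately noisy expert brings this number to zero with $\tilde O(d^2/\Delta^2)$ queries.

## 1 Introduction

Human oversight is a common answer to the risks of exploration. The machine defers when it is unsure, learns from what the human does, and gradually needs less help. Su et al. (2025) formalized this plan for contextual bandits. Given valid confidence sets, their algorithm MixUCB never autonomously takes an action that is more than $\Delta$ suboptimal. It makes $O(\beta d/\Delta^2)$ queries, where the confidence radius $\beta$ is taken to be $O(d\log T)$. Their analysis favors accurate experts.

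This leaves open how much oversight safety requires, and what can be gained by combining rewards with expert actions. We answer both questions for linear rewards.

The difficulty is already visible with two actions, a default and an alternative. Suppose the alternative is usually harmful but is occasionally much better. An accurate expert chooses the default again and again. This excludes very few of the possible exceptions, so the learner must keep asking. A noisy expert sometimes chooses the alternative. The frequency of these errors measures its value, and such measurements extrapolate linearly to new contexts. Rewards give similar measurements, but the learner must take the harmful action to obtain them.

In summary, our contributions are the following. (1) We give an algorithm that uses rewards to reduce its uncertainty to a chosen level and the expert to resolve the rest. (2) We prove a matching lower bound across the trade-off. (3) We deduce that a more rational expert can force more unsafe actions, and that an $O(d^2\log T/\Delta^2)$ query guarantee must hide a constant exponential in $\min\{\alpha,d\}$. (4) We extend the obstacle to arbitrary experts.

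## 2 Related Work

**Contextual bandits** Without an expert, $\tilde O(d^2/\Delta^2)$ unsafe actions suffice over an infinite horizon (He et al., 2021). We show that exponentially many queries to a perfect expert do not improve this rate. Our reward confidence sets are those of Abbasi-Yadkori et al. (2011).

**Selective sampling and abstention** Sekhari et al. (2023) bound the number of queries to a noisy expert under a curvature assumption on the link function. For Boltzmann experts this curvature decays exponentially in $\alpha$. Error-free prediction with abstention is the KWIK model (Li et al., 2008), and exponential lower bounds for error-free classification go back to Kivinen (1995). Sayedi et al. (2010) and Zhang & Chaudhuri (2016) trade mistakes against abstentions when mistakes are revealed to the learner. Here a missed opportunity is not revealed, and rewards are noisy.

**Logistic models** The closest lower bounds are those of Jun et al. (2021), for pure exploration in logistic bandits, and Bakhtiari et al. (2025). The latter show that the eluder dimension of a logistic class with norm bound $\alpha$ is at least $\exp(\Omega(\min\{\alpha,d\}))$. Our Proposition 1 uses the familiar device of nearly orthogonal directions that underlies such bounds. These works have no second feedback channel and do not give the trade-off studied here. Localizing a parameter before using logistic observations appears in Faury et al. (2022).

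**Learning from humans** Kosoy (2019) and Plaut et al. (2025) avoid catastrophes through delegation, under different assumptions and objectives. Chan et al. (2021) observed that irrational behavior can reveal more about a reward than optimal behavior. Our results quantify this effect for safe exploration.

## 3 Problem Formulation

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\mathbb B$ for the unit ball of $\mathbb R^d$, where $d\ge2$, and $\sigma(u)=1/(1+e^{-u})$.

### 3.1 Contextual Bandit

In round $t=1,2,\dots$, a context $x_t$ offers at most $K\ge2$ actions with features $\phi(x_t,a)\in\mathbb B$. Rewards lie in $[0,1]$ and have conditional mean $\theta^*\cdot\phi(x_t,a)$, for an unknown $\theta^*\in\mathbb B$. Contexts may depend on $\theta^*$ and on the past. Fix $\Delta\in(0,1)$. An action is *unsafe* if its mean is more than $\Delta$ below the best available mean.

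### 3.2 Expert Feedback

The learner either acts autonomously and observes the reward, or queries the expert. The expert then plays an action $\tilde a_t$ drawn from $\pi_{\theta^*}(\cdot\mid x_t)$, where

$$\pi_\theta(a\mid x)\propto\exp(\alpha\,\theta\cdot\phi(x,a)).$$

The parameter $\alpha\in[1,\infty]$ is known. When $\alpha=\infty$, the expert plays an optimal action. Following Su et al. (2025), *Type-I* feedback reveals only $\tilde a_t$, and *Type-II* feedback also reveals its reward.

### 3.3 Safety and Query Budgets

**Definition 1.** A possibly randomized learner is *$(Q,M,\delta)$-safe* if, for every $\theta^*$ and every way of choosing contexts, with probability at least $1-\delta$ it makes at most $Q$ queries and takes at most $M$ unsafe autonomous actions in total.

Our bounds are expressed through

$$h=\Delta+\frac d\alpha,\qquad \Phi(r)=\frac{d^2}{\alpha^2\Delta^2}+d^2\Big(1+\frac rh\Big)^{d/2}.$$

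## 4 Trading Unsafe Actions for Oversight

Like MixUCB, our algorithm intersects a confidence set built from rewards with one built from expert actions: $\mathcal E_t=\mathcal E_t^{sq}\cap\mathcal E_t^{lr}$. An action $a$ is *certified* if $\theta\cdot(\phi(x_t,a')-\phi(x_t,a))\le\Delta$ for all $\theta\in\mathcal E_t$ and all actions $a'$.

> **Algorithm 1** MixCert
>
> **Input:** tolerance $\Delta$, radius $r\in(0,1]$, confidence $\delta$. In each round $t$:
>
> 1. If some action is certified, play it.
> 2. Otherwise, if $r<1$ and some action satisfies $4\sqrt{\beta_t}\,\|\phi(x_t,a)\|_{V_t^{-1}}>r$, play that action and update $\mathcal E^{sq}$. Call this round an *experiment*.
> 3. Otherwise, query the expert and update $\mathcal E^{lr}$.

When some unsafe actions are allowed, this rule reverses that of MixUCB. The learner resolves its largest uncertainties itself and asks the expert about the smaller ones.

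### 4.1 Constructing Confidence Sets

Let $V_t=dI+\sum\phi\phi^\top$, summed over earlier experiments, and let $\hat\theta_t$ be the corresponding ridge estimate. Set

$$G_t=\log\det(V_t/d),\quad \beta_t=2\big(G_t+d+2\log(2/\delta)\big),\quad \mathcal E^{sq}_t=\{\theta\in\mathbb B:\|\theta-\hat\theta_t\|_{V_t}^2\le\beta_t\}.$$

The expert set equals $\mathbb B$ before the first query. Let $\alpha_0=C_1d\Delta^{-2}\log(2K/(\delta\Delta))$ for a large absolute constant $C_1$. After $m\ge1$ queries, indexed by $i$, there are two cases.

- If $\alpha\le\alpha_0$, let $\ell_m(\theta)=\sum_{i\le m}\log\pi_\theta(\tilde a_i\mid x_i)$ and $b_m=2d\log(3\alpha m)+2\log(4m^2/\delta)+4$. Then
$$\mathcal E^{lr}=\{\theta\in\mathbb B:\ell_m(\theta)\ge\max\nolimits_{\mathbb B}\ell_m-b_m\}.$$
- If $\alpha>\alpha_0$, let $\eta=\Delta^2/18$. Then
$$\mathcal E^{lr}=\{\theta\in\mathbb B:\theta\cdot(\phi(x_i,a)-\phi(x_i,\tilde a_i))\le\eta\ \text{ for all } i\le m\text{ and all }a\}.$$

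All these sets are convex, so step 1 amounts to at most $K^2$ convex programs.

### 4.2 Theoretical Results

The main proofs are in the supplementary materials. We begin with the guarantee for Algorithm 1.

**Theorem 1 (Upper bound).** *Let $r\in(0,1]$, $\delta\in(0,1/4]$ and $\nu=1+2\log(2/\delta)/d$. With Type-I feedback, Algorithm 1 is $(Q,M,\delta)$-safe, where*

$$M\le\frac{C\nu d^2}{r^2}\log^2\frac{2\nu}r,\qquad Q\le CK\,\Phi(Cr)\log^2\frac{K\Phi(Cr)}{\delta\Delta}.$$

*Moreover, $M=0$ if $r=1$, and $Q=0$ if $r\le\Delta$.*

No algorithm does substantially better.

**Theorem 2 (Lower bound).** *Let $C\Delta\le r\le1$ and $M\le d^2/r^2$. Every $(Q,M,1/4)$-safe learner satisfies*

$$Q\ge c\,\Phi(cr).$$

*This holds with two actions, Bernoulli rewards, Type-II feedback, and a context sequence that is known in advance and does not depend on $\theta^*$.*

Su et al. (2025) remarked that seeing the outcome of the expert's action matters little. Theorems 1 and 2 confirm this in the minimax sense.

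Taking $r=1$ gives the cost of never acting unsafely. For fixed $K$ and $\Delta\le c$, it is as follows, up to logarithmic factors.

| Rationality | Queries necessary and sufficient for $M=0$ |
|---|---|
| $1\le\alpha\le d$ | $d^2/(\alpha\Delta)^2+d^2e^{\Theta(\alpha)}$ |
| $d\le\alpha\le d/\Delta$ | $d^2/(\alpha\Delta)^2+d^2(1+\Theta(\alpha/d))^{d/2}$ |
| $d/\Delta\le\alpha\le\infty$ | $d^2(1+\Theta(1/\Delta))^{d/2}$ |

The sequences in Theorem 2 have length up to $(r/\Delta)^d(Q+3M+1)$. For $M=0$ the obstacle also appears at short horizons, where the expert must handle a constant fraction of all rounds.

**Proposition 1 (Short horizons).** *Let $\Delta<1/64$ and $T\le\frac1{16}e^{\min\{\alpha,d\}/64}$. A learner that is $(Q,0,1/4)$-safe on sequences of length $T$ has $Q\ge T/2-1$, even with Type-II feedback.*

Thus the radius $\beta=O(d\log T)$ in the guarantee for MixUCB cannot have a constant polynomial in $\alpha$ and $d$.

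One might hope that a different kind of expert would help. The next result allows any expert, including one who knows $\theta^*$ and chooses actions in order to teach.

**Theorem 3 (Arbitrary experts).** *Let $C\Delta\le r\le1$, and let $Q,M,B$ be nonnegative integers with $M+B\le d^2/r^2$. Consider any learner and any expert, with Type-II feedback. Suppose that on every two-action instance, with probability at least $3/4$, there are at most $Q$ queries, at most $M$ unsafe autonomous actions and at most $B$ unsafe expert actions. Then*

$$(Q+2)^{B+1}\ge(cr/\Delta)^{d/2}.$$

For $\Delta\le c$, take $r$ to be a large multiple of $\Delta$. Then either $\Omega(d^2/\Delta^2)$ unsafe actions must be allowed in total, or the expert must be allowed at least $d/\log(Q+2)-1$ of them.

Finally, we determine how much safety a given query budget buys.

**Corollary 1 (The value of oversight).** *Let $\Delta\le c$ and $(Kd/\Delta)^C\le Q\le e^d$. Let $M^*$ be the least $M$ for which a $(Q,M,1/4)$-safe learner exists, under either feedback type. If $\alpha\le c\log Q$, then $M^*=0$. If $\alpha\ge C\log Q$, then*

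$$\frac{cd^2}{s^2}\le M^*\le\frac{Cd^2}{s^2}\log^2\frac2s,\qquad s=\Delta+\frac{\log Q}\alpha .$$

*Proof.* Write $L=\log Q\le d$.

For the lower bound, take $r=As$ with $A$ a large constant. The hypotheses ensure $r\le1$. Since $s/h\ge L/d$, Bernoulli's inequality gives $(1+cr/h)^{d/2}\ge(1+cA)^{L/2}$. Hence $c\Phi(cr)>Q$, and Theorem 2 gives $M^*>d^2/r^2$.

For the upper bounds, take $r=\min\{1,\max\{\Delta,aL/\alpha\}\}$ with $a$ a small constant. If $r=\Delta$, no queries are made. Otherwise $(1+Cr/h)^{d/2}\le e^{C\alpha r/2}\le Q^{1/4}$, so $K\Phi(Cr)\le\sqrt Q$ and the query bound of Theorem 1 is at most $Q$. If $\alpha\le aL$, then $r=1$. If $\alpha\ge CL$, then $r\asymp s$. ∎

In the second regime, $M^*=\tilde\Theta\big(d^2\min\{\alpha^2/\log^2Q,\ 1/\Delta^2\}\big)$. Doubling the expert's rationality has the same effect on this rate as taking the square root of the query budget.

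## 5 Conclusion

For linear rewards, one function $\Phi$ governs the trade-off between oversight and unsafe actions. In the worst case, a learner that reaches safe autonomy with few queries depends on someone's errors: its own or the expert's.

Our bounds leave a factor $K$, logarithmic factors, and the constant inside $\Phi$. The upper bound assumes that the expert's choice model is known. The trade-off for $M>0$ at short horizons remains open.

# Supplementary Materials

## 6 Main Proofs

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, with $\omega_0=1$. We use $\omega_d=(2\pi/d)\,\omega_{d-2}$ and $\omega_k\le(2\pi e/k)^{k/2}$.

### 6.1 Upper Bound

For ridge regression with regularization $d$, $\|\theta^*\|\le1$ and conditionally 1-sub-Gaussian noise, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta/2$,

$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt{G_t+2\log(2/\delta)}+\sqrt d\quad\text{for all }t.$$

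Call this event $\mathcal G$. On $\mathcal G$ we have $\theta^*\in\mathcal E^{sq}_t$ for all $t$. Put $R=4r$.

**Lemma 1 (Experiments and epochs).** *There are at most $C\nu d^2r^{-2}\log^2(2\nu/r)$ experiments. On $\mathcal G$, the rounds split into at most $J=Cd\log(2\nu/r)$ epochs, each with a positive definite matrix $A$ such that*

$$\|A^{-1}z\|\le1,\qquad\|A(\theta-\theta^*)\|\le R\tag{1}$$

*for every query round $t$ of the epoch, every $\theta\in\mathcal E_t$, and every difference $z$ of two features in round $t$. If $r\le\Delta$, there are no queries on $\mathcal G$.*

*Proof.* If $r=1$, there are no experiments, and one epoch with $A=2I$ suffices. Let $r<1$.

An experiment has $r^2/(16\beta_t)<\|\phi\|^2_{V_t^{-1}}\le1$, so it increases $G_t$ by at least $r^2/(32\beta_t)$. After $yd^2$ experiments, the determinant–trace inequality gives $G_t\le d\log(1+y)$. Therefore

$$y\le64r^{-2}\log(1+y)\big(\log(1+y)+\nu\big).$$

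Using $\log(1+y)\le4y^{1/4}$ gives $y\le(C\nu/r^2)^2$, hence $\log(1+y)\le C\log(2\nu/r)$. Substituting back bounds the number of experiments. It also shows $G_t\le Cd\log(2\nu/r)$.

Define epochs by the value of $\lfloor G_t\rfloor$, and let $V,\beta$ be the values at the start of an epoch. Within the epoch, $V\preceq V_t\preceq eV$ and $\beta\le\beta_t\le2\beta$. At a query round,

$$\|z\|_{V_t^{-1}}\le r/(2\sqrt{\beta_t}),\qquad\|\theta-\theta^*\|_{V_t}\le2\sqrt{\beta_t}.$$

So (1) holds with $A=\frac r2\sqrt{e/\beta}\,V^{1/2}$.

The last display also gives $|(\theta-\theta^*)\cdot z|\le r$. If $r\le\Delta$, an optimal action would then be certified, so no query can occur. ∎

The next lemma is a standard likelihood argument (see, e.g., Liu et al., 2022). For the $i$-th query, write

$$H_i^2(\theta)=\sum_a\Big(\sqrt{\pi_\theta(a\mid x_i)}-\sqrt{\pi_{\theta^*}(a\mid x_i)}\Big)^2.$$

**Lemma 2 (Expert confidence set).** *Let $\alpha\le\alpha_0$. With probability at least $1-\delta/2$, for every $m$, the set $\mathcal E^{lr}$ after $m$ queries contains $\theta^*$, and each of its members satisfies $\sum_{i\le m}H_i^2(\theta)\le4b_m$.*

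*Proof.* The square root of the $i$-th likelihood ratio has conditional mean $1-H_i^2(\theta)/2$. Hence, for fixed $\theta$,

$$\exp\Big(\tfrac12\Big[\ell_m(\theta)-\ell_m(\theta^*)+\sum_{i\le m}H_i^2(\theta)\Big]\Big)$$

is a nonnegative supermartingale. For each $m$, apply Ville's inequality over a $1/(\alpha m)$-net of $\mathbb B$ of size at most $(3\alpha m)^d$, with total failure probability $\delta/(4m^2)$. The bracket is then at most $b_m-4$ on the net.

Moving $\theta$ to a nearest net point $\theta'$ changes each log-probability by at most $2/m$. Squared Hellinger distance is at most KL divergence, so $H_i^2(\theta)\le2H_i^2(\theta')+4/m$. Thus, for all $\theta\in\mathbb B$,

$$\ell_m(\theta)-\ell_m(\theta^*)+\tfrac12\sum_{i\le m}H_i^2(\theta)\le b_m.$$

Both claims follow. ∎

The exponent $d/2$ comes from the following count. Enlarging a convex set by a ball is a classical device in convex approximation (Dudley, 1974).

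**Lemma 3 (Successive cuts).** *Let $0<H\le R$. Let $z_1,\dots,z_m\in\mathbb B$, and let $\theta_1,\dots,\theta_m$ lie in a ball of radius $R$. Suppose $\theta_i\cdot z_i\ge\Delta$ for all $i$, and*

$$\lambda\,\theta_j\cdot z_i\le\Delta-H\quad\text{for all } i<j\text{ and }\lambda\in[1,1+2R/\Delta].$$

*Then $m\le\pi(64R/H)^{d/2}$.*

*Proof.* Let $u=\theta_i/\|\theta_i\|$. Write $z_i=au+bu'$, where $u'\perp u$ is a unit vector and $a,b\in[0,1]$. Define

$$S_i=\Big\{\theta_i+su+yu'+v:\ s\in[R,2R],\ y\in[R-\tfrac H2,R-\tfrac H4],\ v\perp u,u',\ \|v\|\le\tfrac12\sqrt{RH}\Big\}.$$

Every $w\in S_i$ satisfies

$$w\cdot z_i\ge\Delta+Ra+(R-H/2)b\ge\Delta-H/2+R\|z_i\|.$$

Also $\|yu'+v\|\le R$. Since $\|\theta_i\|\ge\Delta$, we have $\theta_i+su=\lambda\theta_i$ for some $\lambda\in[1,1+2R/\Delta]$. Applying these two facts to an index $j>i$ shows that every $w\in S_j$ satisfies

$$w\cdot z_i\le\Delta-H+R\|z_i\|.$$

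So the sets $S_i$ are disjoint. Each has volume $(RH/4)^{d/2}\omega_{d-2}$, and all lie in one ball of radius $4R$. Comparing volumes proves the claim. ∎

*Proof of Theorem 1.* As long as $\theta^*\in\mathcal E_t$, only experiments can be unsafe autonomous actions. By Lemma 1, it remains to bound the queries when $r>\Delta$, and to check that $\theta^*\in\mathcal E^{lr}_t$ when $\alpha>\alpha_0$. We work on $\mathcal G$.

**Case 1: $\alpha>\alpha_0$.** At query $j$, the action $\tilde a_j$ was not certified. So there are $\theta_j$ in the current confidence set and $z_j=\phi(x_j,a)-\phi(x_j,\tilde a_j)$ with $\theta_j\cdot z_j>\Delta$. By the definition of $\mathcal E^{lr}$, we have $\theta_j\cdot z_i\le\eta$ for $i<j$.

Since $(1+2R/\Delta)\eta\le\Delta/2$, Lemma 3 applies within each epoch to $A\theta_j$ and $A^{-1}z_j$, with $H=\Delta/2$. The number of queries is therefore at most $N_0=\pi J(512r/\Delta)^{d/2}$. This is within the claimed bound because $h\le2\Delta$.

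The count did not use $\theta^*\in\mathcal E^{lr}$. The probability that one of the first $N_0$ expert actions is more than $\eta$ suboptimal is at most $N_0Ke^{-\alpha\eta}$, which is at most $\delta/2$ for large $C_1$. Outside this event, $\theta^*$ stays in $\mathcal E^{lr}$.

**Case 2: $\alpha\le\alpha_0$.** We also assume the event of Lemma 2. Consider the first $m$ queries and put $\Gamma=4Kb_m$.

At query $j$, an optimal action $a_j^*$ was not certified. Choose $\theta_j$ in the current confidence set and $z_j=\phi(x_j,a_j)-\phi(x_j,a_j^*)$ with $\theta_j\cdot z_j>\Delta$. Let $g_j=-\theta^*\cdot z_j\ge0$. By (1),

$$\Delta+g_j<(\theta_j-\theta^*)\cdot z_j\le R.\tag{2}$$

For $i<j$, write $p=\pi_{\theta^*}(\cdot\mid x_i)$, $p'=\pi_{\theta_j}(\cdot\mid x_i)$, $u=\alpha\theta_j\cdot z_i$ and $v=-\alpha g_i$. Then

$$\sqrt{p(a_i^*)}\,(e^{v/2}-e^{u/2})=\big(\sqrt{p(a_i)}-\sqrt{p'(a_i)}\big)-e^{u/2}\big(\sqrt{p(a_i^*)}-\sqrt{p'(a_i^*)}\big).$$

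Cauchy–Schwarz, the bound $p(a_i^*)\ge1/K$ and Lemma 2 give

$$\sum_{i<j}D(\alpha\theta_j\cdot z_i,-\alpha g_i)\le\Gamma,\qquad D(u,v)=\frac{(e^{u/2}-e^{v/2})^2}{1+e^u}=\sigma(u)\big(1-e^{(v-u)/2}\big)^2.\tag{3}$$

For $v\le0$ we have

$$D(u,v)\ge\tfrac1{25}e^v\min\{1,(u-v)^2\}.\tag{4}$$

Indeed, if $u\le v+1$, then $1+e^u\le1+e$ and $|e^{(u-v)/2}-1|\ge0.39\min\{1,|u-v|\}$. For $u>v+1$, use that $D$ increases in $u$ on $u>v$.

*Small gaps.* We use the partition argument of Russo & Van Roy (2013). Let $y_j=\alpha(\theta_j-\theta^*)$. Fix $\varepsilon\in(0,1]$ and $\tau\ge0$, and consider the queries with $\alpha g_j\le\tau$ and $y_j\cdot z_j\ge\varepsilon$.

Process them in order. Place $j$ in the first bin whose current members satisfy $\sum_i(y_j\cdot z_i)^2\le\varepsilon^2$, opening a new bin if there is none. By (4), each rejected bin contributes at least $e^{-\tau}\varepsilon^2/25$ to (3). So there are at most $1+25e^\tau\Gamma/\varepsilon^2$ bins.

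When $j$ joins a bin, let $W=(\varepsilon/2\alpha)^2I+\sum_iz_iz_i^\top$, summed over the bin's earlier members. Then $\|y_j\|_W^2\le2\varepsilon^2$, so $\|z_j\|^2_{W^{-1}}\ge1/2$. Each member therefore multiplies $\det W$ by at least $3/2$. A bin of size $k$ satisfies $(3/2)^k\le(1+16\alpha^2k/(d\varepsilon^2))^d$, so $k\le Cd\log(2\alpha/\varepsilon)$. The number of these queries is at most

$$C\,\Gamma d\,e^\tau\varepsilon^{-2}\log(2\alpha/\varepsilon).\tag{5}$$

By (2), we may apply (5) twice:

- Queries with $\alpha g_j\le1$ are covered by $\tau=1$ and $\varepsilon=\min\{1,\alpha\Delta\}$.
- Queries with $1<\alpha g_j\le2d$ are covered by $\tau=\min\{2d,4\alpha r\}$ and $\varepsilon=1$.

In the second application, put $\zeta=\min\{1,\alpha r/d\}$. Since $r>\Delta$, we have $\zeta\le2r/h$. Thus $e^\tau\le(e^{8\zeta})^{d/2}\le(1+Cr/h)^{d/2}$.

*Large gaps.* The remaining queries have $\alpha g_j>2d$. If there are any, then $h\le R$ by (2). Say that two of them, $i<j$, *conflict* if $\theta_j\cdot z_i>-d/\alpha$. A conflict contributes at least $\sigma(-d)(1-e^{-1})^2\ge e^{-d}/6$ to (3). Greedy coloring therefore splits these queries into at most $1+6e^d\Gamma$ classes without conflicts.

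Within a class, $\lambda\theta_j\cdot z_i\le-d/\alpha=\Delta-h$ for all $i<j$ and $\lambda\ge1$. Lemma 3 applies with $H=h$ to each class within each epoch. So there are at most $CJ\Gamma(Cr/h)^{d/2}$ such queries.

Adding the three counts gives

$$m\le CK\Phi(Cr)\log(2\alpha\nu/\Delta)\log(2\alpha m/\delta).$$

This holds whenever at least $m$ queries are made. Solving for $m$ and using $\alpha\le\alpha_0$ completes the proof. ∎

### 6.2 Lower Bounds

**The instances.** Let $n=d-1$ and $\rho\le1/8$. The parameter is $\theta^*=(1/2,w)$, with $w\in\mathbb R^n$ and $\|w\|\le\rho$. A context is a pair $(b,x)$, with $|b|\le\rho$ and $x$ a unit vector in $\mathbb R^n$. Its two actions have features

$$\phi(0)=(\tfrac12,0),\qquad\phi(1)=(\tfrac12-b,\tfrac x2).$$

Their rewards are Bernoulli with means $1/4$ and $1/4+g$, where

$$g=(w\cdot x-b)/2\in[-1/8,1/8].$$

Let $P_1(g)$ be the probability that the expert chooses action 1. For finite $\alpha$ it equals $\sigma(\alpha g)$. A *trial* is an autonomous play of action 1.

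**The sequence.** We may assume that $Q$ and $M$ are integers. Suppose $\rho\ge6\Delta$. Phase $k=0,\dots,\lfloor2\rho/\Delta\rfloor$ uses $b=\rho-k\Delta$. It presents every point $x$ of a $(\Delta/\rho)$-net of the unit sphere, $Q+3M+1$ times each.

Call a round *early* if $\|w\|\le\min\{\rho,b+5\Delta\}$. Early rounds form an initial segment of the sequence. A *hit* is a trial in an early round with $g\ge-\Delta$. Put $N=2M+1$.

**Lemma 4 (Safety requires hits).** *Suppose $\|w\|\le\rho$ and a run has at most $Q$ queries and at most $M$ unsafe autonomous actions. Then it makes $N$ trials in early rounds, and more than half of its first $N$ trials are hits.*

*Proof.* The first phase is early and the final phase is not. So the last early phase has $b<\|w\|-4\Delta$. It contains a point with $w\cdot x\ge\|w\|-\Delta$, at which $g>3\Delta/2$ and action 0 is unsafe. Of the $Q+3M+1$ copies of this context, at least $2M+1$ must be trials. At most $M$ of the first $N$ trials are unsafe, and the others are hits. ∎

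We draw $w$ from the prior $\mathcal N(0,\rho^2I/(16n))$. By Markov's inequality, $\Pr(\|w\|>\rho)\le1/16$. Call a probability measure *admissible* if its density is proportional to the prior density times $\prod_iL_i(w\cdot x_i)$. Here the $x_i$ are unit vectors, and the $L_i$ are positive $C^2$ functions with

$$(\log L_i)''\ge-\kappa_i,\qquad\kappa_i\ge0,\qquad\sum_i\kappa_i\le C_2d^2/\rho^2.$$

The absolute constant $C_2$ is taken large enough for the uses below.

**Lemma 5 (Posteriors remain spread out).** *There is an absolute constant $C_0\ge1$ such that, for every admissible $\mu$, every context and every $s\ge0$,*

$$\mu(\text{the round is early and }g\ge-s)\le\big(C_0(\Delta+s)/\rho\big)^{d/2}.$$

*Proof.* The density $f$ of $\mu$ satisfies $-\nabla^2\log f\preceq S$, where $S=16n\rho^{-2}I+\sum_i\kappa_ix_ix_i^\top$. For all $w,v$,

$$\tfrac12\big(f(w+v)+f(w-v)\big)\ge\sqrt{f(w+v)f(w-v)}\ge f(w)\,e^{-v^\top Sv/2}.$$

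Integrating over $v$ and using $\det S\le(\operatorname{tr}S/n)^n$ gives $f(w)\le(Cd/\rho^2)^{n/2}$.

Put $H=5\Delta+2s$. On the event in question, $b-2s\le w\cdot x\le\|w\|\le b+5\Delta$ and $\|w\|\le\rho$. Thus $w\cdot x$ lies in an interval of length $H$, and

$$\|w\|^2-(w\cdot x)^2\le2\rho H.$$

The event therefore lies in a cylinder of volume $H(2\rho H)^{(n-1)/2}\omega_{n-1}$. Its mass is at most $C^d\sqrt d\,(H/\rho)^{d/2}$, which proves the claim. ∎

For Theorems 2 and 3, assume $r\ge512C_0\Delta$ and take any $\rho\in[64C_0\Delta,\ r/8]$. Then $N\le d^2/\rho^2$, and

$$p_0:=(2C_0\Delta/\rho)^{d/2}\le1/32.$$

We compare the real run with auxiliary runs that are defined for all $w\in\mathbb R^n$. In these, action 1 has Bernoulli mean $p(g)$. Here $p:\mathbb R\to[1/16,1/2]$ is a fixed $C^2$ function with bounded first and second derivatives that equals $1/4+g$ on $[-1/8,1/8]$. Each observed reward of action 1 contributes a likelihood factor with $\kappa_i\le C$. Rewards of action 0 carry no information.

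A *surrogate expert* is a pair $(\varepsilon,q)$. Each query is independently marked *informative* with probability $\varepsilon$. On an informative query the surrogate chooses action 1 with probability $q(g)$, and on any other query it chooses action 0. If $\varepsilon>0$, we require $\alpha<\infty$ and that $\log q$ and $\log(1-q)$ be $C^2$ with second derivatives at least $-4\alpha^2$.

**Lemma 6 (Comparison).** *Suppose that, for every admissible $\mu$ and every context,*

$$\int\mathbf 1\{\text{early}\}\,|P_1(g)-\varepsilon q(g)|\,d\mu\le\gamma.$$

*Then every $(Q,M,1/4)$-safe learner satisfies*

$$Q\,\big(\varepsilon\alpha^2\rho^2/d^2+\gamma\big)\ge1/2,$$

*where the first term is read as zero if $\varepsilon=0$.*

*Proof.* Run the learner with the surrogate. Stop after the $N$-th trial, before query $Q+1$, or once more than $d^2/(\alpha\rho)^2$ queries have been informative.

Condition on the learner's random seed, its past observations and the past marks. Before any decision in this run, the posterior of $w$ is admissible. Indeed, each trial contributes at most $C$ to $\sum_i\kappa_i$. Each informative query contributes at most $C\alpha^2$, including its Type-II reward, because $\alpha\ge1$. Other rounds contribute nothing.

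We bound three probabilities.

1. By Lemma 5, each trial is a hit with conditional probability at most $p_0$. So at least $N/2$ hits occur with probability at most $2p_0\le1/16$.
2. By Markov's inequality, the run stops for having too many informative queries with probability at most $\varepsilon Q\alpha^2\rho^2/d^2$.
3. For $\|w\|\le\rho$, couple the real and surrogate runs. Use the same seed and rewards, and couple the two experts' answers maximally while the runs agree. Given $w$ and the past, a query separates the runs with probability $|P_1(g)-\varepsilon q(g)|$. Sum over the queries of the surrogate run and condition on its history. The runs separate in an early round before stopping with probability at most $Q\gamma$.

With probability at least $11/16$, we have $\|w\|\le\rho$ and the real run respects both budgets. By Lemma 4, one of the three events above then occurs. Hence $11/16\le1/16+Q(\varepsilon\alpha^2\rho^2/d^2+\gamma)$. ∎

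*Proof of Theorem 2.* We apply Lemma 6 with three surrogates.

**Every query is informative.** For finite $\alpha$, take $\varepsilon=1$, $q=P_1$ and $\gamma=0$. This gives

$$Q\ge d^2/(2\alpha^2\rho^2).\tag{6}$$

With $\rho=64C_0\Delta$ we obtain $Q\ge cd^2/(\alpha\Delta)^2$, which also holds trivially for $\alpha=\infty$. This is the first term of $\Phi$. From now on let $\rho=r/8$.

**No query is informative.** Take $\varepsilon=0$, and let $\xi$ be a standard exponential variable. For every $g$, we have $P_1(g)\le\Pr_\xi(g\ge-\xi/\alpha)$. By Lemma 5, Minkowski's inequality and $\|\xi\|_{d/2}\le(d!)^{1/d}\le d$, the integral in Lemma 6 is at most

$$\mathbb E\big(C_0(\Delta+\xi/\alpha)/\rho\big)^{d/2}\le(C_0h/\rho)^{d/2}.$$

Therefore

$$Q\ge\tfrac12\big(\rho/(C_0h)\big)^{d/2}.\tag{7}$$

**A small fraction is informative.** Let $\alpha<\infty$, $s=\rho/(32C_0)$ and $\tau=\alpha s$. We claim that

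$$Q\ge cd^2\min\{e^{\tau/2},2^d\}.\tag{8}$$

If $\tau<2$, this follows from (6). Otherwise, let $\psi(u)=u$ for $u\le0$ and $\psi(u)=\tanh u$ for $u>0$. This function is $C^2$, with $|\psi'|,|\psi''|\le1$. Set

$$\varepsilon=2e^{1-\tau}\le1,\qquad q(g)=\sigma\big(\psi(\alpha g+\tau)-\tau\big)/\varepsilon\le\tfrac12.$$

The function $L=\log q$ satisfies $|L'|\le\alpha$ and $|L''|\le\frac54\alpha^2$. Also,

$$(\log(1-q))''=-\frac{qL''}{1-q}-\frac{q(L')^2}{(1-q)^2}\ge-4\alpha^2.$$

So $(\varepsilon,q)$ is a surrogate. It satisfies $\varepsilon q(g)=P_1(g)$ for $g\le-s$. Since $\Delta\le s$, Lemma 5 allows $\gamma=4^{-d}$. Finally, $\varepsilon\alpha^2\rho^2\le C\tau^2e^{-\tau}\le Ce^{-\tau/2}$. Lemma 6 gives $Q\ge c\min\{d^2e^{\tau/2},4^d\}$, which implies (8).

**Combining the bounds.** Put $y=\rho/(16C_0h)$. If $y\ge1$, then (7) gives

$$Q\ge\tfrac12\,8^{d/2}(1+y)^{d/2}\ge cd^2(1+y/2)^{d/2}.$$

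If $y<1$, then $h>\Delta$, so $\alpha$ is finite. Since $d/h\le\alpha$,

$$(1+y/2)^{d/2}\le\min\{2^d,e^{yd/4}\}\le\min\{2^d,e^{\tau/2}\},$$

and (8) gives the same conclusion. As $y/2=r/(256C_0h)$, this is the second term of $\Phi(cr)$. Averaging the bounds for the two terms proves the theorem. ∎

*Proof of Theorem 3.* Use the same sequence and prior, with $\rho=r/8$. Generate the rewards of all runs from one sequence of independent uniform variables, and give all runs the same learner seed.

For each $S\subseteq\{1,\dots,Q\}$ with $|S|\le B$, define a *scripted run* in which the expert chooses action 1 exactly at the queries numbered in $S$. Stop it after the $N$-th trial or before query $Q+1$. There are at most $(Q+1)^B$ scripts.

In a scripted run the expert's choices carry no information, and at most $N+B\le2d^2/\rho^2$ rewards of action 1 are observed. So its posteriors are admissible. Call the run *lucky* if it has at least $N/2$ hits, or if it queries in an early round with $g\ge-\Delta$. By Lemma 5, it is lucky with probability at most $(Q+2)p_0$.

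With probability at least $11/16$, we have $\|w\|\le\rho$ and the real run respects all three budgets. Follow such a run until its $N$-th trial or its first query with $g\ge-\Delta$, whichever comes first. By Lemma 4, all these rounds are early. Every earlier choice of action 1 by the expert was unsafe, so there were at most $B$ of them. The real run thus agrees up to this point with some scripted run. That run is lucky, either because of the final query or by Lemma 4. Hence

$$11/16\le(Q+2)^{B+1}(16C_0\Delta/r)^{d/2}.\qquad∎$$

*Proof of Proposition 1.* Draw $x_1,\dots,x_T$ independently and uniformly from $\{\pm n^{-1/2}\}^n$, and draw an index $j$ uniformly from $\{1,\dots,T\}$. Use the instances above with $\rho=1/8$, $b=1/16$ and $w=x_j/8$. In round $j$ we have $g=1/32$, so action 0 is unsafe.

Draw the expert's potential answers in advance. For $i\ne j$, Hoeffding's inequality gives $x_i\cdot x_j\le1/4$, except with probability $e^{-n/32}\le e^{-d/64}$. In that case $g\le-1/64$, so action 1 is unsafe and the expert would choose it with probability at most $e^{-\alpha/64}$. By a union bound, with probability at least $7/8$, in every round $i\neq j$ action 1 is unsafe and the expert would choose action 0.

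Consider the run in which the expert always chooses action 0, stopped at the first trial or before query $Q+1$. Let $U$ be the set of its query and trial rounds. Then $|U|\le Q+1$, and $U$ is independent of $j$.

On the event above, a real run that respects both budgets agrees with this run before round $j$. In round $j$ it must query or make a trial, so $j\in U$. Therefore $3/4-1/8\le(Q+1)/T$, which proves the claim. ∎
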